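# Undecidable and decidable guarantees of stability in additively separable hedonic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite integer table that records how much each type of player values each type defines one additively separable hedonic game for every population. We ask whether a given table guarantees a stable partition for all populations. First, we prove that this question is undecidable for Nash stability and for individual stability. Secondly, we show that it is decidable for the strict core, and for the core if the table is symmetric. In these two cases the populations that admit a stable partition form a semilinear set, so for a fixed table existence can be decided in linear time. Finally, we construct a single asymmetric table for which non-emptiness of the core is NEXP-complete when the population is given in binary. The same hardness holds for symmetric tables with a constant number of types if their entries are part of the input.

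## 1 Introduction

When people divide themselves into teams, clubs, or parties, each of them cares mostly about who else is in her own group. *Hedonic games*, which go back to Drèze and Greenberg (1980), model this situation. In an *additively separable hedonic game (ASHG)*, every player assigns a number to every other player and evaluates a coalition by adding up these numbers.

Even very small ASHGs can fail to have a stable partition. Since the work of Banerjee et al. (2001) and Bogomolnaia and Jackson (2002), a central aim has therefore been to determine which preferences guarantee one. Symmetric valuations guarantee Nash stability (Bogomolnaia and Jackson, 2002), and certain restrictions on the range of the valuations guarantee individual stability (Brandt et al., 2024). Burani and Zwicker (2003) and Dimitrov et al. (2006) found classes with a non-empty core. These are all sufficient conditions, and one may hope that the list can eventually be completed.

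The algorithmic literature has concentrated on one game at a time. Sung and Dimitrov (2010) proved that existence is NP-hard for Nash stability, individual stability, the core, and the strict core. Aziz et al. (2010) showed that the last two problems remain hard under symmetry. Woeginger (2013) established $\Sigma_2^p$-completeness for the core, and Peters (2017) extended it to the strict core and to sparse symmetric games. Hanaka et al. (2024) obtained it for the core of symmetric games with bounded vertex cover number. In these results, symmetry makes no difference, and the core is no harder than the strict core.

These reductions use an unbounded number of different *types* of players. Having few types is known to help in coalitional games (Shrot et al., 2010), in stable matching (Meeks and Rastegari, 2020), and in hedonic diversity games (Ganian et al., 2022). Types also give a simple finite description of a preference domain: a table of valuations between types describes all games whose players belong to these types.

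In this paper, we study which tables guarantee stability and which populations of a table admit a stable partition.

- It is undecidable whether a table guarantees a Nash stable partition, and likewise for individual stability (Theorem 1). For these concepts the list of sufficient conditions can never be completed in an effective way.
- For the strict core of any table, and for the core of a symmetric table, an exact description of the populations with a stable partition can be computed (Theorem 2). The guarantee is then decidable, and existence is decidable in linear time for each fixed table.
- For one fixed asymmetric table, non-emptiness of the core is NEXP-complete for populations given in binary (Theorem 3). With a fixed table, the core is thus unconditionally harder than both the strict core and the symmetric core. Hardness returns for symmetric tables with a constant number of types when the entries are part of the input (Theorem 4).

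The last two proofs use the six-player game of Aziz et al. (2010) and their idea of stabilizing it through one player's outside option. Players who each impose one linear inequality on a blocking coalition appear in earlier reductions, for example those of Hanaka et al. (2024). The idea of fixing all rules and encoding the input in the size of the system is taken from Gottesman and Irani (2009). Presburger arithmetic has been used in computational social choice by Koutecký and Talmon (2021).

## 2 Preliminaries

Let $\mathbb N=\{0,1,\dots\}$. A *table* is a matrix $A\in\mathbb Z^{k\times k}$ and a *population* is a vector $n\in\mathbb N^k$. The ASHG $G(A,n)$ has $n_i$ players of type $i$, and a player of type $i$ values every other player of type $j$ at $A_{ij}$. Types may be absent. The table is *symmetric* if $A=A^{\mathsf T}$.

The *composition* of a coalition is the vector $x\in\mathbb N^k$ that counts its members by type, and its *support* is $\{i: x_i>0\}$. A member of type $i$ has utility $(Ax)_i-A_{ii}$. We call $(Ax)_i$ her *score*. Scores and utilities rank her coalitions in the same way.

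We use the following standard notions for a partition of the players.

- It is *Nash stable (NS)* if no player gains by moving to another coalition of the partition or to a new, empty coalition.
- It is *individually stable (IS)* if no player gains by such a move to a coalition in which nobody values her negatively.
- It is in the *core* if no coalition *blocks* it, that is, makes all its members strictly better off.
- It is in the *strict core* if no coalition *weakly blocks* it, that is, makes all its members weakly better off and one of them strictly better off.

Each notion implies *individual rationality (IR)*: every player has nonnegative utility. NS implies IS. A coalition that blocks an IR partition is itself IR. A table *guarantees* a stability notion if $G(A,n)$ has a partition satisfying it for every $n\in\mathbb N^k$.

We rely on the following classical results. Solvability of polynomial equations in positive integers is complete for the recursively enumerable sets (Matiyasevich, 1970). *Presburger arithmetic*, the first-order theory of the integers with addition and order, is decidable, and each of its formulas can be effectively converted into a Boolean combination of linear inequalities and congruences (Presburger, 1929). The subsets of $\mathbb N^k$ that it defines are, effectively, the *semilinear* sets (Ginsburg and Spanier, 1966). These are the finite unions of sets $b+P^*$, where $b\in\mathbb N^k$, the set $P\subseteq\mathbb N^k$ is finite, and $P^*$ denotes the set of finite sums of elements of $P$.

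## 3 Nash stability and individual stability

In this section, we show that no algorithm recognizes the tables that guarantee NS or IS. We reduce from the following problem.

**Name:** ProductSystem
**Instance:** Variables $n_1,\dots,n_p$, two distinguished indices $d,d'$, and finitely many conditions. Each condition has one of the forms
$$\ell(n)>0,\qquad n_a>n_bn_c,\qquad n_a<n_bn_c,$$
where $\ell$ is a homogeneous linear form with integer coefficients and $a,b,c,d,d'$ are distinct.
**Question:** Is there a solution in positive integers?

**Lemma 1.** *From a polynomial equation one can compute an instance of ProductSystem that is solvable if and only if the equation is solvable in positive integers, and in which every solution has $n_d=n_{d'}=1$.*

*Proof.* The conditions $n_un_v<n_w<3n_u$, $n_d<n_v$, and $n_{d'}<n_v$ force $n_d=n_{d'}=1$. They are then satisfied by $(n_u,n_v,n_w)=(2,2,5)$. A linear equation $\ell(n)+\kappa=0$ can now be written as the two conditions $n_d\pm(\ell(n)+\kappa n_d)>0$.

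An equation $z=xy$ is equivalent to $n_{a'}<n_bn_c<n_a$ with new variables $n_b=x+1$, $n_c=y$, $n_a=z+y+1$, and $n_{a'}=z+y-1$. Every polynomial equation can be broken into equations of these two sorts. ∎

**Theorem 1.** *It is undecidable whether a given table guarantees NS, and whether it guarantees IS. Both problems are complete for the co-recursively enumerable sets.*

*Proof.* A population without a stable partition, if there is one, can be found by enumeration. For hardness, we turn a system from Lemma 1 into a table with two properties:

1. If the system is solvable, some population has no IS partition.
2. If the system is unsolvable, every population has an NS partition.

The idea is as follows. The values of the variables are the numbers of players of certain types. Each condition has a team of inspectors, who can stay together only if the condition is violated. An odd ring of further players cannot settle unless some team is together or the auxiliary types have the wrong numbers of players.

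**Construction.** We first add variables, called *followers*, to the system.

- For each condition $n_a>n_bn_c$, add a new variable $n_h$ with $n_h-n_a>0$.
- For each condition $n_a<n_bn_c$, add new variables $n_h,n_{h'}$ with $n_h-n_b>0$ and $n_{h'}-n_c>0$.

We also add $n_i>0$ for every variable, and from now on let the variables range over $\mathbb N$. Solvability is unchanged, and no follower has a negative coefficient in a linear condition.

The table has four groups of types. Valuations that are not mentioned are zero.

*Data types.* There is one for each variable. The follower $h$ of a condition $n_a>n_bn_c$ values $b$ at 1. For a condition $n_a<n_bn_c$, the follower $h$ values $a$ and $c$ at 1, and $h'$ values $d$ at 1.

*Inspector types.* Each condition has a *team* of four. An inspector values only data types, so her utility is a linear form in the numbers $x_i$ of data players in her coalition. The forms are as follows.

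| Condition | Forms of its four inspectors |
|---|---|
| $\ell(n)>0$ | $-\sum_i x_i$; $\quad\ell(x)$; $\quad 0$; $\quad 0$ |
| $n_a>n_bn_c$ | $-(x_a+x_b+x_h)$; $\quad x_a-x_h$; $\quad x_a+x_c$; $\quad 0$ |
| $n_a<n_bn_c$ | $-(x_b+x_c+x_d+x_h+x_{h'})$; $\quad x_b-x_h$; $\quad x_c-x_{h'}$; $\quad x_b+x_d+x_{d'}$ |

*Marker types.* There are three, $M$, $H$, and $H'$. Each values all data types, all inspector types, and the other two marker types at $-1$.

*Ring types.* Call the inspector and marker types *sites*. Form a cyclic sequence $s_1,\dots,s_\rho$ of sites by concatenating

- a block $(M,e)$ for every site $e\ne M$,
- a block $(M,H,H')$ for every team, and
- one more block $(M,H,H')$ if this is needed to make $\rho$ odd.

Consecutive sites are distinct, and at least one of them is a marker. For each $i$ modulo $\rho$ there is a ring type $g_i$, which values
$$s_i \text{ at } 7,\qquad s_{i-1}\text{ at }5,\qquad g_{i-1}\text{ at }3,\qquad g_i\text{ at }6 .$$
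The ring type at the last position of a team's block is the *reader* of that team. It also values each of the team's four inspector types at 2.

**The system is solvable.** Let the data types have the sizes given by a solution, and let every other type have one player. Suppose that $\pi$ is IS.

By IR, a marker is accompanied only by ring players, and an inspector with form $-\sum_i x_i$ is not accompanied by data players. A coalition that contains a data player therefore admits every inspector. It also admits a follower, unless it contains an inspector from the team of that follower's product condition. In particular, if an inspector with form $\varphi$ is in a coalition of composition $x^0$, then
$$\varphi(x)\le\varphi(x^0)\quad\text{for the composition $x$ of every coalition of }\pi. \tag{1}$$
For coalitions without data players, (1) is just IR.

We claim that no coalition $C\in\pi$ contains a whole team. Suppose that $C$ does, and consider the team's condition.

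- *Condition $\ell(n)>0$.* By IR, $C$ has no data player. By (1), every coalition has $\ell(x)\le0$. Summing over the coalitions gives $\ell(n)\le 0$.
- *Condition $n_a>n_bn_c$.* By IR, $C$ has no player of type $a$, $b$, or $h$. By (1), every coalition has $x_a\le x_h$ and $x_a\le n_c$. Every $h$ is with some $b$, since otherwise she could join one. So every $a$ is in one of the at most $n_b$ coalitions that contain a $b$, and $n_a\le n_bn_c$.
- *Condition $n_a<n_bn_c$.* By IR, $C$ has no player of type $b$, $c$, $d$, $h$, or $h'$. By (1), every coalition has $x_b\le x_h$, $x_c\le x_{h'}$, and $x_b+x_d\le n_{d'}=1$. Every $h'$ is in the coalition $D$ of the unique player of type $d$, and hence so is every $c$. The players of type $b$ are in $n_b$ distinct coalitions other than $D$. Each of these contains an $h$, who could obtain at least $n_c$ by joining $D$. Each therefore contains at least $n_c$ players of type $a$, and $n_a\ge n_bn_c$.

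In each case the condition is violated, a contradiction. This proves the claim.

Let $C_i$ be the coalition of the player of type $s_i$, so that $C_i\ne C_{i-1}$. Every coalition admits every ring player, and $g_i$ can obtain at least 7 in $C_i$. If $g_i$ is not a reader, any coalition other than $C_i$ and $C_{i-1}$ is worth at most 3 to her, so she is in one of these two.

If $g_i$ is a reader, then $g_{i-1}$ is not. Hence $g_{i-1}$ is with $H$ or $M$, and so with no inspector. By the claim, any coalition other than $C_i$ and $C_{i-1}$ is worth at most 6 to $g_i$. So she too is in $C_i$ or $C_{i-1}$, neither of which contains an inspector.

If $g_{i-1}\in C_{i-1}$, then $C_{i-1}$ is worth 8 to $g_i$ and $C_i$ is worth 7. Otherwise $C_{i-1}$ is worth 5. Thus, for every $i$,
$$g_i\in C_i\iff g_{i-1}\notin C_{i-1}.$$
This is impossible because $\rho$ is odd.

**The system is unsolvable.** Take any population. Its data part violates some condition. Choose a violated condition, and choose a linear one if possible. Put all inspectors of its team into one coalition $C$.

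If the condition is linear, all data players form a second coalition. Otherwise all linear conditions hold, so all data types are present and there are enough followers for the following arrangements.

- *Violation $n_a\le n_bn_c$.* Form $n_b$ coalitions with one $b$ each. Distribute all players of types $a$ and $h$ among them so that $x_a\le\min(n_c,x_h)$ in each.
- *Violation $n_a\ge n_bn_c$.* Form $n_b$ coalitions, each with one $b$, one $h$, and $n_c$ players of type $a$. Form one more coalition with one $d$, all players of types $c$ and $h'$, and the remaining players of type $h$. The remaining players of types $a$ and $d$ are singletons.

In these two cases, the other data players that are not followers join $C$. Inspection of the forms shows that, in all three cases, no player placed so far gains by moving.

Next place each remaining follower type, and then each remaining inspector type, as a whole into a coalition that it values most, possibly a new one. Let each marker type form a new coalition. None of these steps, and no placement of ring players, changes the value of any coalition to a player placed earlier. So all players outside the ring are stable.

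We keep the players of each ring type together. Once $g_{i-1}$ has been placed, we make $g_i$ stable by putting it into a coalition, possibly new, whose members it values most. It therefore suffices to place one *anchor* type that is still stable after we have gone around the ring in this way. We use the first of the following cases that applies.

1. *Some ring type is absent.* It serves as the anchor.
2. *The largest ring type has $q\ge2$ players.* Put it where it derives the most value from sites. Each of its players gains $6(q-1)\ge3q$ from her own type, and the preceding ring type adds at most $3q$ to any other coalition.
3. *Some site $e\neq M$ has $|7n_e-5n_M|\ge3$ or $|7n_M-5n_e|\ge3$.* Every ring type now has one player. The sequence of sites contains $M,e,M$ consecutively, and the ring players at the last two of these positions are not readers. For one of them, the best coalition beats all others by at least 3 in the value derived from sites. Put her there. Her predecessor adds at most 3 elsewhere.

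Otherwise, every site $e\ne M$ satisfies $|7n_e-5n_M|\le2$ and $|7n_M-5n_e|\le2$. Adding and subtracting gives $n_e+n_M\le2$ and $12|n_e-n_M|\le4$, so $n_e=n_M\le1$. Two cases remain.

4. *All sites are absent.* Put all ring players together. Each obtains her maximum utility 3.
5. *Every site has one player.* Use the reader of the chosen team as the anchor and put her into $C$, where she obtains 8. Her predecessor will be placed with $H$ or $M$. So no other coalition is worth more than $\max(7,5+3)=8$ to her.

In every case we obtain an NS partition. ∎

It follows that no recursively enumerable list of decidable sufficient conditions covers all tables that guarantee NS, or all tables that guarantee IS. It also follows that the size of a smallest population without a stable partition is not bounded by any computable function of the table.

## 4 Strict core and symmetric core

For a single game, group deviations are usually harder to analyze than individual ones. For guarantees, they can be easier. The reason is that many similar coalitions with high utilities can be recombined into a blocking coalition.

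Let $W\ge1$ bound the absolute values of the entries of $A$. In an IR coalition, every member has score at least $-W$. Call a coalition *$K$-rich* if some member has score greater than $K$.

**Lemma 2.** *From a symmetric table $A$ one can compute a number $K$ such that, for every population, every core partition has at most $K$ coalitions that are $K$-rich.*

*Proof.* For a set $T$ of types and $h\in T$, call $(T,h)$ *liftable* if some $\delta\in\mathbb N^k$ with support in $T$ satisfies $(A\delta)_i\ge1$ for all $i\in T\setminus\{h\}$. Rational solutions can be scaled to integer ones, so this is a linear programming question. Compute one such $\delta$ for each liftable pair, and let $\Delta\ge1$ bound all their entries. Put
$$m=2kW+1,\qquad K_0=m\Delta+k+1,\qquad K_1=kW(1+m\Delta).$$

Suppose that, for some set $S$ and some $h\in S$, a core partition contains a family $\mathcal F$ of $K_0$ coalitions with support $S$ in which type $h$ has score greater than $K_1$. We construct a blocking coalition. This proves the lemma with $K=\max(K_1,k2^kK_0)$.

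For $i\in S$, let $\tau_i$ be the largest score of type $i$ in $\mathcal F$. Select $k+1$ members of $\mathcal F$ among which every $\tau_i$ is attained, and let $X$ be the sum of their compositions. Then
$$(AX)_i\ge\tau_i-kW\quad(i\in S),\qquad (AX)_h>\tau_h+K_1 .$$

Consider the real vectors $y$ that satisfy
$$0\le y\le X,\qquad y_h=X_h,\qquad (Ay)_i\ge(AX)_i\ \text{ whenever } y_i>0. \tag{2}$$
The vector $X$ is one of them. Choose one whose support $T$ is minimal.

We claim that $(T,h)$ is liftable. If it is not, Farkas' lemma gives a nonzero $\lambda\ge0$ with support in $T\setminus\{h\}$ and $\sum_i\lambda_iA_{ij}\le0$ for all $j\in T$. By symmetry, $(A\lambda)_j\le0$ for all $j\in T$. Let $t$ be the largest number with $y-t\lambda\ge0$. Then $y-t\lambda$ satisfies (2) and has smaller support, a contradiction.

Let $\delta$ be the vector chosen for $(T,h)$, and put $w=\lceil y\rceil+m\delta$. Its support is $T$. Rounding changes each score by at most $kW$, so
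$$(Aw)_i\ge\tau_i-2kW+m>\tau_i\qquad(i\in T\setminus\{h\})$$
and
$$(Aw)_h>\tau_h+K_1-kW-m\Delta kW=\tau_h .$$
We have $\lceil y\rceil\le X$, and each of the $m\Delta$ unselected members of $\mathcal F$ contains every type in $S$. So a coalition of composition $w$ can be recruited from $\mathcal F$, and it blocks. ∎

**Lemma 3.** *From any table $A$ one can compute a number $K$ such that, for every population, every strict core partition has at most $K$ coalitions that are $K$-rich.*

*Proof.* For each non-empty set $S$ of types, order the IR compositions with support $S$ by writing $x'\preceq x$ if $x'\le x$ and $(Ax')_i\le(Ax)_i$ for all $i\in S$. All these coordinates are integers that are bounded below. By Dickson's lemma there are finitely many minimal compositions, and every composition lies above one of them. The minimal ones form a finite Presburger-definable set, so they can be computed. Let $K\ge2^k$ bound all their scores, over all $S$.

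In a strict core partition, players of the same type have the same score. Otherwise, substituting the worse-off player for the better-off one in the latter's coalition gives a weakly blocking coalition.

Suppose that two coalitions, with compositions $x$ and $y$, have the same support $S$. Let $x'\preceq x$ be minimal. A coalition of composition $y+x-x'$ can be recruited from the two. It has support $S$ and raises the score of each type $i\in S$ by $(Ax)_i-(Ax')_i\ge0$. Since it does not weakly block, $(Ax)_i=(Ax')_i\le K$ for all $i\in S$.

A $K$-rich coalition is therefore the only coalition with its support, and there are at most $2^k$ supports. ∎

**Theorem 2.** *Consider either the strict core of an arbitrary table or the core of a symmetric table. The set of populations that admit a stable partition is semilinear, and a description of it can be computed from the table. Consequently:*

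1. *It is decidable whether the table guarantees stability.*
2. *Existence for a population given in binary is decidable in time $f(k,W)$ times the length of the input, for a computable function $f$.*

*Proof.* Take $K$ from Lemma 2 or Lemma 3. A *profile* $p$ consists of a non-empty support $S$ and an integer score $p_i\in[-W,K]$ for each $i\in S$. There are finitely many profiles, and the set $Z_p$ of compositions with profile $p$ is Presburger-definable. So is $Z_p^*$, effectively, because
$$\Big(\bigcup_j (b_j+P_j^*)\Big)^*=\sum_j\Big(\{0\}\cup\big(b_j+(P_j\cup\{b_j\})^*\big)\Big).$$

Describe a partition by $K$ compositions $x^1,\dots,x^K$, which may be zero, and by a vector $y^p\in Z_p^*$ for each profile $p$. The vector $y^p$ is the total composition of the remaining coalitions with profile $p$. By the choice of $K$, every stable partition has such a description. Conversely, any such vectors that sum to $n$ describe a partition of $G(A,n)$.

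The number of players of type $i$ with score less than $t$ is
$$F_i(t)=\sum_{c:\,(Ax^c)_i<t}x^c_i+\sum_{p:\,p_i<t}y^p_i ,$$
where the second sum ranges over profiles whose support contains $i$. Both sums have boundedly many terms, so $F_i(t)$ is Presburger-definable.

A blocking coalition exists if and only if some $w\in\mathbb N^k\setminus\{0\}$ satisfies $w_i\le F_i((Aw)_i)$ for all $i$. A weakly blocking coalition exists if and only if some $w\in\mathbb N^k$ satisfies $w_i\le F_i((Aw)_i+1)$ for all $i$, and both $w_i\ge1$ and $F_i((Aw)_i)\ge1$ for some $i$.

Hence we can compute a Presburger formula $\Phi_A(n)$ that expresses the existence of a stable partition. Deciding $\forall n\ge 0\;\Phi_A(n)$ gives the first consequence. For the second, eliminate the quantifiers of $\Phi_A$ and evaluate the resulting inequalities and congruences, each in linear time. There are only finitely many tables for given $k$ and $W$. ∎

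## 5 Core

The proof of Lemma 2 uses symmetry exactly once. In this section, we show that without symmetry the utilities in a core partition can encode an arbitrary computation. We begin with a gadget.

**Example 1** (Aziz et al., 2010, Example 1, adapted there from Banerjee et al., 2001). Consider the symmetric game on players $1,\dots,6$ in which

- the pairs $\{1,2\},\{3,4\},\{5,6\}$ have value 6,
- the pairs $\{2,3\},\{4,5\},\{1,6\}$ have value 5,
- the pairs $\{1,3\},\{3,5\},\{1,5\}$ have value 4, and
- all other pairs have value $-33$.

Its core is empty. The only coalition that blocks $\{\{1,2\},\{3,4,5\},\{6\}\}$ is $\{1,5,6\}$, in which player 6 obtains 11.

A *trap* for a player $z$ is a copy of this game in which player 6, the *partner* of $z$, values $z$ at 12 or more. All other valuations of trap players for outsiders are so negative that an IR coalition meeting the trap either lies inside it or equals $\{6,z\}$. The two facts above give the following.

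- **(T1)** Every core partition contains $\{6,z\}$.
- **(T2)** If an IR partition contains $\{1,2\}$, $\{3,4,5\}$, and $\{6,z\}$, then no blocking coalition meets the trap.

We next define an intermediate problem. Fix a finite set $J$ of *kinds* and a finite list of *rules*. A rule is a finite system of linear inequalities with integer coefficients in the variables $(s_j,t_j)_{j\in J}$, one of which is $\sum_j s_j\ge1$.

**Name:** SafeAllocation
**Instance:** For each $j\in J$, a number $n_j$ of agents of kind $j$ and a cap $U_j$, and a number $B$ of coins, all in binary. There is at least one agent.
**Question:** A *claim* is a pair $(s,t)\in\mathbb N^J\times\mathbb N^J$ with $t\le U$ that satisfies some rule. It *succeeds* against an allocation of coins if, for every $j$, at least $s_j$ agents of kind $j$ hold fewer than $t_j$ coins. Is there a *safe* allocation of at most $B$ coins, that is, one against which no claim succeeds?

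We use the following result of Gottesman and Irani (2009, Theorem 2.2). There is a fixed finite set of tiles, with fixed horizontal and vertical compatibility relations and a designated tile, for which this problem is NEXP-complete: given $m$ in binary, can the $m\times m$ grid be tiled compatibly with the designated tile in all four corners?

**Lemma 4.** *For suitable fixed kinds and rules, this tiling problem reduces in polynomial time to SafeAllocation, with all numbers polynomial in $m$ and with at least $m$ agents.*

*Proof.* Put $L=m^2$. A *letter* is a tile together with a bit, its flag. Let $\Gamma$ be the set of letters. Reading a tiling row by row and flagging the last column shows that tilings correspond to words $w_1\cdots w_L$ over $\Gamma$ such that

- among the first $m$ letters, exactly $w_m$ is flagged,
- $w_q$ and $w_{q+m}$ have equal flags and vertically compatible tiles,
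- if $w_q$ is not flagged, then $w_q$ and $w_{q+1}$ have horizontally compatible tiles, and
- $w_1$, $w_m$, $w_{L-m+1}$, and $w_L$ carry the designated tile.

These requirements amount to a fixed finite list of *forbidden patterns* $(\gamma,\gamma',\Psi)$, where $\Psi$ is a system of linear inequalities. The pattern occurs if $w_q=\gamma$ and $w_{q'}=\gamma'$ for positions $q,q'$, possibly equal, that satisfy $\Psi(q,q',m,L)$.

Each $j\in\Gamma\times\{1,2\}$ is a *letter kind* with $L$ agents and cap $L+1$. Kinds $\mu$ and $\nu$ have one agent each and caps $m+1$ and $L+1$. Kinds $\mu'$ and $\nu'$ have no agents and caps $m$ and $L$. The number of coins is
$$B=m+L+2|\Gamma|\sum_{q=1}^L(q+1)-2L .$$

For a letter kind $j$, let $p_j(1)\le\dots\le p_j(L)$ be the holdings of its agents. Say that $j$ is *marked at $q$* if $p_j(q)\le q$. A rule *tests $j$ at $q$* by requiring $s_j=q\ge1$ and $t_j=q+1$. The success requirement for kind $j$ then holds exactly if $q\le L$ and $j$ is marked at $q$.

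The rules are as follows, with all unmentioned variables set to zero.

1. For $j\in\{\mu,\nu\}$: require $s_j=1$ and $t_j=t_{j'}$.
2. For each letter kind $j$: require $s_j=t_j\ge1$.
3. For any two letter kinds with different letters: test both at the same position.
4. For each forbidden pattern $(\gamma,\gamma',\Psi)$: test $(\gamma,1)$ at $q$ and $(\gamma',2)$ at $q'$, and require $s_\mu=s_\nu=1$, $t_\mu=t_{\mu'}+1$, $t_\nu=t_{\nu'}+1$, and $\Psi(q,q',t_{\mu'},t_{\nu'})$.

Consider a safe allocation. By rule 1, the agents of kinds $\mu$ and $\nu$ hold at least $m$ and $L$ coins. By rule 2, $p_j(q)\ge q$ for all letter kinds and positions. By rule 3, the kinds marked at a position share their letter, so there are at most two of them.

These bounds already use all $B$ coins, so they are all tight. The agents of kinds $\mu$ and $\nu$ hold exactly $m$ and $L$ coins, and at each position $q$ exactly the two kinds of one letter $w_q$ are marked. Because of the caps, a claim of rule 4 now succeeds precisely when $t_{\mu'}=m$, $t_{\nu'}=L$, and its pattern occurs at $q,q'$. So $w$ describes a tiling.

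Conversely, let $w$ describe a tiling. Give $m$ and $L$ coins to the agents of kinds $\mu$ and $\nu$. Set $p_j(q)=q$ if $j$ has letter $w_q$, and $p_j(q)=q+1$ otherwise. These sequences are nondecreasing, exactly $B$ coins are used, and no claim succeeds. ∎

**Theorem 3.** *There is a fixed table $A$ for which it is NEXP-complete to decide, given $n$ in binary, whether $G(A,n)$ has a non-empty core.*

*Proof.* In exponential time one can guess a partition and test every composition $w\le n$ for blocking. This works even if the table is part of the input.

For hardness we reduce from SafeAllocation with the kinds and rules of Lemma 4. The players are

- $n_j$ *agents* and $U_j$ *vouchers* of each kind $j$,
- $B$ *coins* and $\sum_j n_j$ *hosts*,
- one *keeper* and one *guard*, and
- for each rule, one *prosecutor*, and one *clerk* for each of its inequalities.

The guard, the prosecutors, and the clerks are *officials*. Each official has a trap, with the value 12 for the official and $-33$ for the other outside valuations of trap players. The remaining nonzero valuations are as follows.

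- An agent of kind $j$ values coins and vouchers of kind $j$ at 1.
- A coin values hosts at 1 and agents at $-1$. A host values hosts at $-1$.
- A voucher values the guard at 1, the keeper at 2, and prosecutors at 3.
- The keeper values agents at $-1$.
- The guard values vouchers at 2 and her partner at 1.
- The prosecutor of a rule with $r$ inequalities values her clerks at 2 and her partner at $2r-1$.
- Write an inequality as $\varphi(s,t)+\kappa\ge0$ with $\varphi$ homogeneous. Its clerk values agents and vouchers of kind $j$ at the coefficients of $s_j$ and $t_j$, and her prosecutor at $\kappa+1$.

The table does not depend on the instance.

*Suppose that $\pi$ is in the core.* By (T1), each official is alone with her partner. Every voucher is with the keeper, since otherwise it has utility 0 and blocks together with the guard. By IR of the keeper, no agent is with a voucher. By IR of hosts and coins, a coalition containing a coin has at most one agent. So the utilities of the agents form an allocation of at most $B$ coins.

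Suppose that a claim $(s,t)$ succeeds. Take the prosecutor and clerks of its rule and, for each $j$, take $t_j$ vouchers and $s_j$ agents of kind $j$ who hold fewer than $t_j$ coins. These agents improve to $t_j$, the vouchers from 2 to 3, the clerks from 0 to at least 1, and the prosecutor from $2r-1$ to $2r$. This coalition blocks, a contradiction. So the allocation is safe.

*Suppose that a safe allocation exists.* Extra coins preserve safety, so we may assume that all coins are used. Group each agent with her coins and one host. Group all vouchers with the keeper, and partition each trap and its official as in (T2). This partition is IR.

Suppose that a coalition $Y$ blocks it. By (T2), $Y$ has no trap player. It has no host and no keeper, since they are at their maximum utility, and hence no coin. If $Y$ had no prosecutor, it would have no voucher, hence no agent and no guard, and hence no clerk. So $Y$ contains a prosecutor, who improves only if all her clerks are present.

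Let $s_j$ and $t_j$ count the agents and vouchers of kind $j$ in $Y$. The clerks improve, so $(s,t)$ is a claim. The agents improve, so the claim succeeds. This contradicts safety. ∎

Since $\mathrm P\ne\mathrm{NEXP}$, the populations of this table with a non-empty core do not form a semilinear set. Symmetry therefore cannot be dropped from the semilinearity statement of Theorem 2. The next theorem shows that the dependence on $W$ cannot be dropped from the running time for the symmetric core.

**Theorem 4.** *There is a constant $k$ for which it is NEXP-complete to decide, given a symmetric $k\times k$ table and a population in binary, whether the core is non-empty. This holds even if the entries are bounded by a polynomial in the number of players.*

*Proof.* We modify the previous reduction. Remove the hosts, put $D=B+1$, and supply $U_j+D\sum_i n_i$ vouchers of kind $j$. Add the inequalities $0\le t_j\le U_j$ to every rule. Then substitute
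$$t_j=v_j-D\Big(\sum_i s_i-1\Big), \tag{3}$$
so that each inequality takes the form $\varphi(s,v)+\kappa\ge0$ with $\varphi$ homogeneous. The variable $v_j$ will count vouchers. All valuations are now symmetric. The *small* ones are as follows.

- Two agents have value $-D$. Two coins, two vouchers, or two clerks of the same rule have value 0.
- An agent and a coin have value 1. An agent and a voucher have value 1 if their kinds agree, and 0 otherwise.
- A clerk values agents and vouchers of kind $j$ at the coefficients of $s_j$ and $v_j$.
- A prosecutor values an agent at the negative of the sum of her clerks' values for that agent.

Let $R$ be 13 plus the sum of the absolute small valuations over all pairs of players. Let $V$ be the number of vouchers, and put $Q=13+\max|\kappa|+R+3RV$. The other valuations are as follows.

- A voucher values the guard at $R$, the keeper at $2R$, and prosecutors at $3R$.
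- A prosecutor values each of her clerks at $2Q$.
- The value between an official and her partner is 12 for the guard, $(2r-1)Q$ for a prosecutor with $r$ clerks, and $2Q-\kappa-1$ for a clerk.
- Pairs inside a trap have the values of Example 1.
- Every other pair has value $-\Omega$, where $\Omega$ is one more than the sum of the positive valuations over all pairs of players. Such a pair is never in an IR coalition.

The number of types is constant, and all valuations are polynomial in $m$.

*Suppose that $\pi$ is in the core.* By (T1), each official is alone with her partner. A voucher that is not with the keeper has utility less than $R$ and blocks together with the guard. So the keeper and all vouchers form one coalition. Two agents in the same coalition would have utility at most $B-D<0$. The utilities of the agents therefore form an allocation of at most $B$ coins.

If a claim $(s,t)$ succeeds, define $v$ by (3). Each $v_j$ lies between zero and the supply of vouchers. Form the coalition from the previous proof, now with $v_j$ vouchers of kind $j$. Its agents obtain $t_j$, its vouchers more than $2R$, its clerks at least $2Q-\kappa$, and its prosecutor more than $(2r-1)Q$. It blocks, a contradiction. So the allocation is safe.

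*Suppose that a safe allocation exists.* Take the partition from the previous proof without the hosts, and suppose that $Y$ blocks it. As before, $Y$ has no trap player and no keeper. A coin improves only with two agents. Its coalition could contain only coins and agents, so these agents would have negative utility. Hence $Y$ has no coin.

Without a prosecutor, a clerk obtains less than $Q$ and a voucher less than $2R$, so neither would be in $Y$. Then no agent and no guard could improve either. So $Y$ contains a prosecutor. She improves only if all her clerks are present, and no other official can be with her.

Let $s$ and $v$ count the agents and vouchers in $Y$, and define $t$ by (3). The clerks improve, so $(s,t)$ is a claim. The agents of kind $j$ improve to exactly $t_j$, so the claim succeeds. This contradicts safety. ∎

Both reductions create a number of players that is polynomial in $m$. This gives a consequence for games whose players are listed one by one.

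**Corollary 1.** *Unless $\mathrm{EXP}=\mathrm{NEXP}$, non-emptiness of the core cannot be decided in time polynomial in the number of players, either for the fixed table of Theorem 3 or for symmetric ASHGs with a suitable constant number of types and polynomially bounded integer valuations.*

For a fixed table, NP-hardness cannot be expected here. The populations written in unary form a sparse set, so it would imply $\mathrm P=\mathrm{NP}$ (Mahaney, 1982).

## 6 Conclusion and Discussion

We asked which finite tables of valuations guarantee a stable partition for every population. For Nash stability and individual stability, no effective characterization exists. For the strict core, and for the core under symmetry, an algorithm decides the question and describes all populations with a stable partition. For a fixed table and populations given in binary, symmetry lowers the complexity of the core from NEXP-complete in the worst case to linear time.

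We have not determined whether it is decidable that an asymmetric table guarantees a non-empty core. Theorem 3 rules out the method of Theorem 2 for this case, but it does not give undecidability. Our decision procedures rely on quantifier elimination and are not practical, and their exact complexity is open. It would also be interesting to know how few types suffice for Theorems 3 and 4.
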